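# Contrastive Learning Computes the Bit-Rate of Approximately View-Invariant Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits of an example must be stored so that every task respecting a given augmentation can still be solved? The answer is known for exactly invariant tasks, but it becomes vacuous once augmentations overlap enough to connect the data. We answer the question for approximately invariant tasks, for every finite source and every augmentation distribution. Under squared loss, the minimum rate equals the optimal value of a contrastive objective. The kernel learned by a reweighted InfoNCE loss is itself a code, and is optimal up to a factor of two in distortion. Our analysis compares the positive-pair kernel of the augmentations with a second positive-pair kernel induced by the code. Using the eigenfunctions of the second kernel, we show that any code can be made deterministic for all tasks at once, with an optimal trade-off between rate and distortion. We also prove a dimension-free Cheeger inequality for the rate of classification tasks, and two-sided bounds for log loss that recover the exactly invariant case as a limit.

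## 1 Introduction

An augmentation scheme consists of a distribution $p(Z)$ of original examples and a channel $p(A\mid Z)$ that produces views, such as random crops of an image. Two independent views of one example form a positive pair $(A_1,A_2)\sim p_+$. We take the set $\mathcal A$ of views and the set of examples to be finite, with $p(a)>0$ for every view. No constant below depends on the size of either set, and logarithms are natural.

Augmentations tell us which details downstream tasks can do without, so they should also tell us how far the data can be compressed. Dubois et al. (2021) made this precise for tasks that are *exactly* invariant. Their rate-invariance theorem says that an excess log loss of $\delta$ on all such tasks requires rate $(H(M_0)-\delta)_+$, where $M_0$ is the equivalence class of the view. However, exact invariance is transitive. If every two views are linked by a sequence of possible positive pairs, however unlikely, then $M_0$ is constant and the theorem covers no nontrivial task. More broadly, Shwartz-Ziv & LeCun (2023) describe the information-theoretically optimal self-supervised representation as an open question.

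A weaker condition, which remains useful when augmentations overlap, was studied by Johnson et al. (2023).

**Assumption 1.1 (Approximate View-Invariance).** *The target $g:\mathcal A\to\mathbb R$ satisfies*
$$\Delta(g):=\mathbb E_{p_+}\|g(A_1)-g(A_2)\|^2\le\varepsilon .$$

Johnson et al. determined how many *dimensions* a linear predictor needs under this assumption. We ask how many *bits* any predictor needs. A **code** is a random variable $C$ drawn from a channel $W(c\mid a)$. Its rate is $I(A;C)$, and its error on a target is
$$\operatorname{mmse}_C(g)=\mathbb E\,\|g(A)-\mathbb E[g(A)\mid C]\|^2 .$$
Since $g$ can be rescaled, the least rate that achieves error $\delta$ on every target satisfying Assumption 1.1 is $R(\delta/\varepsilon)$, where
$$R(t)=\min\{\,I(A;C):\ \operatorname{mmse}_C(g)\le t\,\Delta(g)\ \text{ for all } g:\mathcal A\to\mathbb R\,\}.\tag{1}$$

Our first contribution is an exact formula for $R(t)$ as the value of a contrastive learning problem. We show that the InfoNCE kernel supplies a nearly optimal code, even when it is a poor model of the positive pairs. We also show that $R(t)$ is the storage cost per example of a large dataset.

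Our second contribution concerns randomness. The statistic $M_0$ is a function of the view, whereas optimal codes in (1) are usually random. We prove that every code can be replaced by a function of the view with nearly the same rate, and with comparable error on every target simultaneously.

We then turn to classification and to log loss. We finish with three examples in which the rate can be computed.

## 2 Contrastive Learning Is Dual To Compression

### 2.1 Every Code Has A Positive-Pair Kernel

Let $(Pg)(a)=\mathbb E[g(A_2)\mid A_1=a]$. Johnson et al. identify the eigenfunctions of $P$ with the principal components of the positive-pair kernel $K_+(a,b)=p_+(a,b)/(p(a)p(b))$. They use the identity $\Delta(g)=2\langle g,(\mathrm{Id}-P)g\rangle$, with inner products in $L^2(p)$.

The same construction applies to a code. Regard $C$ as an original example, and regard two independent draws from $p(A\mid C)$ as a positive pair. The resulting operator is $P_Cg=\mathbb E[\,\mathbb E[g(A)\mid C]\mid A\,]$. It satisfies $0\preceq P_C\preceq \mathrm{Id}$ and $\operatorname{mmse}_C(g)=\langle g,(\mathrm{Id}-P_C)g\rangle$. The constraints in (1) therefore amount to one comparison between two positive-pair kernels:
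$$\mathrm{Id}-P_C\ \preceq\ 2t\,(\mathrm{Id}-P).\tag{2}$$
If we replace $P_C$ by an orthogonal projection and the rate by its rank, we obtain the problem that Johnson et al. solved with Kernel PCA.

### 2.2 The Learned Kernel Is A Code

A Lagrange multiplier for (2) is a positive semidefinite matrix, and hence the Gram matrix of an embedding $F:\mathcal A\to\mathbb R^{|\mathcal A|}$. Following Johnson et al., we treat the exponential in the contrastive loss as part of a learned kernel,
$$\widehat K_F(a,b)=e^{-\|F(a)-F(b)\|^2}.$$
Define
$$\Psi(F)=-\mathbb E\log\sum_b p(b)\,\widehat K_F(A,b),\qquad \Phi(F)=\inf_q\Big\{-\mathbb E\log\sum_u q(u)\,e^{-\|F(A)-u\|^2}\Big\},$$
where $q$ ranges over finitely supported distributions on the embedding space. Thus $\Psi$ contrasts a view with negatives drawn from the data, and $\Phi$ contrasts it with fitted prototypes. Let
$$N(t)=\sup_F\ \{\Psi(F)-t\,\Delta(F)\}.$$

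At $t=1$ this is the InfoNCE objective with infinitely many negatives. Other values of $t$ reweight its alignment term. The objective is concave in the Gram matrix. Its supremum is unchanged if we use the hypersphere kernel of SimCLR (Chen et al., 2020) with free temperature and dimension, because every finite configuration is a limit of configurations on large spheres.

**Theorem 2.1.** *For every augmentation scheme and every $t>0$:*

*(a) $R(t)=\sup_F\{\Phi(F)-t\,\Delta(F)\}$.*

*(b) $N(t)$ is the minimum of $\mathbb E\,\mathrm{KL}(Q(\cdot\mid A)\,\|\,p)$ over channels $Q$ from $\mathcal A$ to $\mathcal A$ whose output $\hat A$ satisfies*
$$\mathbb E\,(g(A)-g(\hat A))^2\le t\,\Delta(g)\quad\text{for all } g.\tag{3}$$
*If $F$ attains $N(t)$, then the minimizer is $Q_F(b\mid a)\propto p(b)\widehat K_F(a,b)$. Such an $F$ exists whenever $P$ is irreducible.*

*(c) $R(t)\le N(t)\le R(t/2)$.*

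Appendix A contains the proof. Part (b) describes an explicit compressor: replace a view by a negative sample, chosen with the softmax weights of the trained model. A downstream user then evaluates $g$ on the replacement, with no retraining. By part (c), no code of smaller rate achieves half the error bound in (3).

The theorem does not require $\widehat K_F$ to approximate $K_+$. That would need $\log K_+$ to be essentially a negative squared Euclidean distance, which fails in general.

### 2.3 The Rate Is Additive

**Proposition 2.2.** *Suppose $A=(A^{(1)},\dots,A^{(n)})$ comes from $n$ independent augmentation schemes with rates $R_1,\dots,R_n$. Then $R(t)=\sum_iR_i(t)$ for all $t\ge1/2$.*

This is also proved in Appendix A, and it gives $R(t)$ an operational meaning. Consider storing $n$ i.i.d. views with a prefix code and a shared random seed, subject to the constraint in (1) for every function of the whole dataset. The message and seed together form a code, so the expected length is at least $nR(t)$ nats.

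Conversely, the strong functional representation lemma (Li & El Gamal, 2018) states that a channel of mutual information $I$ can be simulated exactly with a shared seed and a prefix message of expected length $I+O(\log(I+2))$. Hence $nR(t)+O(\log(nR(t)+2))$ nats suffice.

## 3 Good Codes Can Be Made Deterministic

When distortion is a single number, one can remove the seed by fixing a good value of it. Here each value of the seed may fail on a different target. Nevertheless, a single deterministic encoder works for all of them.

**Theorem 3.1.** *Let $C$ be any code, let $I=I(A;C)$, and let $\eta\in(0,1]$. There is a function $M$ on $\mathcal A$ such that*
$$H(M(A))\le(1+\eta)I+O\Big(\log\frac{I+2}{\eta}\Big),\qquad \operatorname{mmse}_{M}(g)\le\frac{136}{\eta}\operatorname{mmse}_C(g)\quad\text{for all } g.$$

The proof, in Appendix B, applies Kernel PCA to the positive-pair kernel *of the code*. After a truncation, this kernel has few large eigenvalues. Matrix concentration is then needed only in a dimension controlled by the rate, regardless of $|\mathcal A|$.

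Applied to an optimal code in (1), the theorem gives an approximate counterpart of $M_0$. This is a statistic with entropy about $R(t)$ from which every target satisfying Assumption 1.1 can be recovered with error $O(t\varepsilon/\eta)$.

The order $1/\eta$ is optimal. Let $A$ be uniform on $m$ points, and let $C$ erase $A$ with probability $\eta$ and reveal it otherwise. Then $I=(1-\eta)\log m$ and $\operatorname{mmse}_C(g)=\eta\operatorname{Var}(g)$. If $M(a)=M(b)$ for some $a\ne b$, then $g=\mathbf 1_a-\mathbf 1_b$ has $\operatorname{mmse}_M(g)=\operatorname{Var}(g)$. Any factor below $1/\eta$ thus forces $H(M(A))=\log m$, which violates the entropy bound for large $m$.

## 4 Classification Rates Obey A Cheeger Inequality

For a labeling $y$ of $\mathcal A$ with any number of classes, define
$$\operatorname{dis}(y)=\Pr[y(A_1)\ne y(A_2)],\qquad \operatorname{err}_C(y)=\min_{\hat y}\Pr[\hat y(C)\ne y(A)].$$
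Let $R_{01}(t)$ be the infimum of $I(A;C)$ over codes with $\operatorname{err}_C(y)\le t\operatorname{dis}(y)$ for every $y$. The same contrastive objective bounds this rate from both sides.

**Theorem 4.1.** *For all $t>0$ and $\eta\in(0,1]$,*
$$\frac{N(256\,t^2/\eta)}{1+\eta}-\log2\ \le\ R_{01}(t)\ \le\ N(t).$$

See Appendix C for the proof. Together with Theorem 2.1, this says that a code serving all classification tasks implies a code of nearly the same rate serving all regression tasks, with $t$ replaced by $O(t^2/\eta)$.

The square is the one familiar from Cheeger's inequality (Alon & Milman, 1985), which makes the analogous comparison for codes of rate zero. Section 7 shows that it is necessary.

## 5 Log Loss Is Governed By An Information Bottleneck

We now return to the loss used by Dubois et al. A task is a finite-valued label $Y$ drawn from a channel $p(y\mid a)$, independently of everything else given $A$. Its excess log loss under a code is $I(Y;A\mid C)$. We measure its failure of invariance by $I(Y;A\mid Z)$, which vanishes exactly when $p(y\mid a)$ agrees across all positive pairs.

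Let $R_{\log}(\varepsilon,\delta)$ be the infimum of $I(A;C)$ over codes with excess log loss at most $\delta$ on every task with $I(Y;A\mid Z)\le\varepsilon$. With $U$ ranging over tasks, put
$$L(\varepsilon,\delta)=\sup_U\Big(I(U;A)-\delta\max\Big\{1,\frac{I(U;A\mid Z)}{\varepsilon}\Big\}\Big)_+ .$$

**Theorem 5.1.** *For all $\varepsilon,\delta>0$ and $\eta\in(0,1]$,*
$$R_{\log}(\varepsilon,\delta)\ge L(\varepsilon,\delta),\qquad R_{\log}\big(\eta^2\varepsilon/2,\ (1+\eta)\delta\big)\le(1+\eta)\,L(\varepsilon,\delta).$$
*As $\varepsilon\to0$, both $L(\varepsilon,\delta)$ and $R_{\log}(\varepsilon,\delta)$ tend to $(H(M_0)-\delta)_+$, where $M_0$ is the communicating class of $A$ under $P$.*

The code, constructed in Appendix D, is a solution of the information bottleneck with $Z$ as the relevance variable, possibly followed by an erasure.

## 6 Related Work

The closest result is the rate-invariance theorem of Dubois et al. (2021), which treats both log loss and squared loss. Like the later analysis of probes by Dubois et al. (2022), it requires tasks to be constant on the classes of an equivalence relation. We remove that requirement. From Johnson et al. (2023) we take Assumption 1.1, the positive-pair kernel with its eigenfunctions, and the reading of InfoNCE as kernel learning. Their guarantees, like those of HaoChen et al. (2021), concern dimension.

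Sridharan & Kakade (2008) and Federici et al. (2020) show that a representation sufficient for the other view preserves labels on which the views are redundant. Section 7 shows that sufficiency can cost arbitrarily more than $R(t)$. More recently, Stiles & Wornell (2026) characterized rate-constrained representations for Gaussian sources and a known weighted suite of Gaussian tasks. Domb (2026) studied self-supervised encoders through a bottleneck with a fixed target. Our sources are arbitrary, and our guarantees hold for the worst task in an unknown family.

Several ingredients are standard. The functional $\Phi$ is the dual form of the rate-distortion Lagrangian (Blahut, 1972). The factor of two from posterior sampling appears in Blau & Michaeli (2019). Gram matrices serve as multipliers for Laplacian inequalities in Sun et al. (2006). The objective $N(1)$ is, up to sign and a constant, that of stochastic neighbor embedding (Hinton & Roweis, 2002), and its spherical form was analyzed by Wang & Isola (2020).

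For a single distortion, the Lagrangian has a deterministic minimizer (see Theis & Agustsson, 2021). For finitely many, Carathéodory's theorem reduces the seed to a choice among finitely many codebooks (Li & El Gamal, 2018; Li, 2024). Applied directly to (2), that device costs order $\log|\mathcal A|$ nats and leaves the encoder random. We use it on a small set of views, after reducing the dimension. Theorem 5.1 combines the information bottleneck (Tishby et al., 1999), in the conditional form of Fischer (2020), with an entropy-increment argument in the spirit of Tao (2006).

## 7 Examples

**Noisy bits.** Let $Z$ be uniform on $\{\pm1\}^n$, and let views flip its coordinates independently. Write $\kappa_j$ for the correlation of coordinate $j$ across a positive pair. For one bit, put $x=\mathbb E[A\mid C]^2$. The constraint is $\mathbb Ex\ge1-2t(1-\kappa_j)$ and the rate is $\mathbb E\varphi(x)$, where
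$$\varphi(x)=\sum_{k\ge1}\frac{x^k}{2k(2k-1)}.$$
Since $\varphi$ is convex and increasing, a binary symmetric channel is optimal. For $t\ge1/2$, Proposition 2.2 gives
$$R(t)=\sum_j\varphi\big((1-2t(1-\kappa_j))_+\big).$$

**A cycle.** Let $Z$ be a uniform edge of an $m$-cycle, let $A$ be a random endpoint, and let $1\le t\le m^2$. Then $\Delta(g)=\frac1{2m}\sum_a(g(a+1)-g(a))^2$. By Cauchy–Schwarz, a partition into arcs of at most $\sqrt t$ points is feasible in (1). In the other direction, the planar embedding $F(a)=(m/\sqrt t)e^{2\pi ia/m}$ has $2t\Delta(F)\le4\pi^2$ and $\sum_bp(b)\widehat K_F(a,b)=O(\sqrt t/m)$. Since $R(t)\ge N(2t)$,
$$R(t)=\log(m/\sqrt t)+O(1).$$
The eigenvalues of $P$ are $\cos^2(\pi j/m)$, so a linear representation with the same guarantee needs order $m/\sqrt t$ dimensions. Storing its coordinates separately would be exponentially wasteful.

Every nonconstant labeling of the cycle has $\operatorname{dis}(y)\ge1/m$, so $R_{01}(m)=0$. Yet $N(s)\to\infty$ whenever $s=o(m^2)$. The square in Theorem 4.1 therefore cannot be improved.

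**A shared nuisance.** Let $Z$ consist of two independent uniform points of $\{1,\dots,m\}$, and let $A$ be one of the two at random. Then $\Delta(g)=\operatorname{Var}(g)$, so $R(1)=0$. By additivity, attaching this factor to any scheme leaves $R(t)$ unchanged for $t\ge1$. In contrast, a statistic sufficient for the other view must retain all $\log m$ nats. Taking $U=A$ in Theorem 5.1 shows that $R_{\log}(\varepsilon,\delta)\ge\log m-O_{\varepsilon,\delta}(1)$. Log loss over unrestricted label sets can thus need far more bits than squared loss.

## 8 Discussion

For squared loss, the rate of approximately view-invariant tasks is exactly the value of a contrastive objective. The weight on the alignment term is the tolerated ratio of prediction error to positive-pair discrepancy.

For the other two losses, our upper and lower bounds meet only after the stated changes of parameters. The classification converse also concerns codes whose error is proportional to $\operatorname{dis}(y)$ at every scale, which is stronger than a guarantee at one scale.

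All the results are population statements about unrestricted encoders. If different examples never share a view, then $R(t)\ge H(Z)$. Further compression then needs inductive bias, as Saunshi et al. (2022) argue for representation learning. Finite samples and restricted architectures remain to be studied.

## A Duality and additivity

We repeatedly use the Gibbs variational principle,
$$\min_\pi\{\mathbb E_\pi f+\mathrm{KL}(\pi\|q)\}=-\log\mathbb E_qe^{-f},\tag{4}$$
whose unique minimizer is $\pi\propto qe^{-f}$.

We extend a quadratic form $\mathcal Q$ on $\mathbb R^{\mathcal A}$ to embeddings by summing over coordinates. Then $\mathcal Q(F)$ is the trace inner product of the matrix of $\mathcal Q$ with the Gram matrix of $F$. Every positive semidefinite matrix is such a Gram matrix.

**Lemma A.1.** *Let $\mathcal X$ be a compact convex subset of a Euclidean space, let $r$ be convex and continuous on it, and let $x\mapsto\mathcal Q_x$ be affine. If $\mathcal Q_x\preceq t\Delta$ for some $x$, then*
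$$\min\{r(x):\mathcal Q_x\preceq t\Delta\}=\sup_F\min_x\{r(x)+\mathcal Q_x(F)-t\Delta(F)\}.$$

*Proof.* For fixed $x$, the supremum over $F$ of the expression on the right is $r(x)$ if $x$ is feasible, and $+\infty$ otherwise. The expression is continuous, convex in $x$, and affine in the Gram matrix. Since $\mathcal X$ is compact, the minimax theorem (Sion, 1958) allows us to exchange the minimum and supremum. ∎

**Lemma A.2.** *The set of pairs $(I(A;C),\operatorname{mmse}_C)$ is compact and convex, and each pair is attained by a code with finitely many values.*

*Proof.* A code induces a distribution of posteriors $\pi=p(\cdot\mid C)$ with mean $p$, and every such distribution arises from a code. The pair is the mean of $(\mathrm{KL}(\pi\|p),\operatorname{Var}_\pi)$. The set in question is therefore the slice, at first coordinate $p$, of the convex hull of the compact set $\{(\pi,\mathrm{KL}(\pi\|p),\operatorname{Var}_\pi)\}$. Carathéodory's theorem gives both claims. ∎

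**Proof of Theorem 2.1.** (a) Apply Lemma A.1 to the set in Lemma A.2, noting that $C=A$ is feasible. It remains to check that
$$\min_C\{I(A;C)+\operatorname{mmse}_C(F)\}=\Phi(F).$$
We have $I(A;C)=\min_q\mathbb E\,\mathrm{KL}(W(\cdot\mid A)\|q)$ and $\operatorname{mmse}_C(F)=\min_{(u_c)}\mathbb E\|F(A)-u_C\|^2$. For fixed $q$ and $(u_c)$, minimizing over each row of $W$ by (4) gives $-\mathbb E\log\sum_cq(c)e^{-\|F(A)-u_c\|^2}$. The infimum of this over $q$ and $(u_c)$ is $\Phi(F)$.

(b) Apply Lemma A.1 to the set of channels $Q$, with $r(Q)=\mathbb E\,\mathrm{KL}(Q(\cdot\mid A)\|p)$ and with the form on the left of (3). The identity channel is feasible. By (4), the inner minimum is $\Psi(F)-t\Delta(F)$, and only $Q_F$ attains it. This proves the formula.

Suppose that $F$ attains $N(t)$, and let $Q^*$ be a constrained minimizer. By feasibility,
$$r(Q^*)+\mathbb E_{Q^*}\|F(A)-F(\hat A)\|^2-t\Delta(F)\le r(Q^*)=N(t).$$
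So $Q^*$ attains the inner minimum at $F$, and $Q^*=Q_F$.

For existence, $\sum_bp(b)\widehat K_F(a,b)\ge p(a)$ gives $\Psi\le H(A)$. If $P$ is irreducible, then $\Delta$ is positive definite on mean-zero embeddings. The objective is continuous and translation invariant, so it attains its supremum.

(c) The output $\hat A$ of $Q^*$ is feasible in (1), and $I(A;\hat A)\le r(Q^*)$. Hence $R(t)\le N(t)$.

Next let $C$ attain $R(t/2)$, and draw $\hat A\sim p(\cdot\mid C)$ independently of $A$ given $C$. The left side of (3) equals $2\operatorname{mmse}_C(g)\le t\Delta(g)$. Since $\hat A\sim p$, this channel has $r(Q)=I(A;\hat A)\le I(A;C)$. ∎

**Proof of Proposition 2.2.** By induction, take $n=2$. A feasible code for the product is feasible for each factor, as we see by restricting to targets that depend on one coordinate. Independence gives $I(A;C)\ge I(A^{(1)};C)+I(A^{(2)};C)$, so $R\ge R_1+R_2$.

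Conversely, let $Q_i=P_{C_i}$ for optimal codes $C_i$, and let $s=1/(2t)\le1$. By (2), $0\preceq P_i\preceq(1-s)\mathrm{Id}+sQ_i$. Taking tensor products,
$$P_1\otimes P_2\preceq(1-s)\mathrm{Id}+s\,Q_1\otimes Q_2-s(1-s)(\mathrm{Id}-Q_1)\otimes(\mathrm{Id}-Q_2).$$
The subtracted term is positive semidefinite, and dropping it gives (2) for the code $(C_1,C_2)$. That code has rate $R_1+R_2$. ∎

## B Deterministic codes

Write $x^{\otimes2}=xx^\top$. We use the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1): if $X_j$ are independent positive semidefinite $d\times d$ matrices with $\|X_j\|\le b$, then
$$\mathbb E\Big\|\sum_jX_j\Big\|\le(e-1)\Big\|\sum_j\mathbb EX_j\Big\|+b\log d.\tag{5}$$
We also use two elementary facts. A positive integer variable with mean $K$ has entropy at most $\log(eK)$. Given $k$ nonnegative random variables with upper bounds on their means, some outcome makes each at most $k$ times its bound.

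### B.1 Codes with bounded likelihoods

**Lemma B.1.** *Let $A\sim\mu$, and let $C$ be a finite-valued code with $\sum_c\max_aW(c\mid a)\le K$, where $K\ge2$. Put $\ell=\log(2K)$. Then some function $M$ satisfies $\operatorname{mmse}_M\preceq68\operatorname{mmse}_C$ and $H(M(A))\le\log K+2\log\ell+O(1)$.*

*Proof.* Let $q$ be the distribution of $C$.

**Step 1: Kernel PCA.** Let $f_i$ be orthonormal eigenfunctions of $P_C$, with eigenvalues $1=\nu_1\ge\nu_2\ge\dots\ge0$. Then
$$\sum_i\nu_i=\mathbb E\,\frac{W(C\mid A)}{q(C)}=\sum_{c,a}\mu(a\mid c)W(c\mid a)\le K.\tag{6}$$
Hence the number $d$ of eigenvalues above $1/2$ is at most $2K$, and $\log d\le\ell$. Fix $\theta>0$ and set
$$v(a)=\Big(\frac{f_i(a)}{\sqrt{1-\nu_i+\theta}}\Big)_{i\le d},\qquad h_c=\mathbb E[v(A)\mid C=c],\qquad\Sigma_c=\operatorname{Cov}(v(A)\mid C=c).$$
Since $\operatorname{mmse}_C(\sum_i\beta_if_i)=\sum_i(1-\nu_i)\beta_i^2$, we have $\mathbb E\Sigma_C\preceq\mathrm{Id}$.

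It suffices to find $M$ with the stated entropy, uniformly in $\theta$, and with
$$\mathbb E\operatorname{Cov}(v(A)\mid M)\preceq66\,\mathrm{Id}.\tag{7}$$
Indeed, $\sqrt{\operatorname{mmse}_M}$ is a seminorm bounded by the $L^2(\mu)$ norm. For $g=\sum_i\beta_if_i$, (7) gives
$$\sqrt{\operatorname{mmse}_M(g)}\le\Big(66\sum_{i\le d}(1-\nu_i+\theta)\beta_i^2\Big)^{1/2}+\Big(2\sum_{i>d}(1-\nu_i)\beta_i^2\Big)^{1/2}.$$
By Cauchy–Schwarz, $\operatorname{mmse}_M(g)\le68(\operatorname{mmse}_C(g)+\theta\|g\|^2)$. There are finitely many partitions of the views, so one of them works along a sequence $\theta\to0$.

**Step 2: A small codebook for most views.** Call $(a,c)$ *good* if $W(c\mid a)\le K\ell\,q(c)$ and $\operatorname{tr}\Sigma_c\le d\ell$. By (6), the bound $\mathbb E\operatorname{tr}\Sigma_C\le d$, and Markov's inequality, $(A,C)$ fails to be good with probability at most $2/\ell$.

Draw $c_1,\dots,c_n$ independently from $q$, where $n=\lceil2K\ell^2\rceil$, and put
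$$w_j(a)=\mathbf 1[(a,c_j)\text{ good}]\,\frac{W(c_j\mid a)}{n\,q(c_j)},\qquad X_j=\sum_a\mu(a)w_j(a)\,(v(a)-h_{c_j})^{\otimes2}.$$
Then $X_j\preceq\Sigma_{c_j}/n$, and $X_j=0$ unless $\operatorname{tr}\Sigma_{c_j}\le d\ell$. So $\|X_j\|\le1/\ell$ and $\sum_j\mathbb EX_j\preceq\mathrm{Id}$. By (5), $\mathbb E\|\sum_jX_j\|\le e$.

Let $s(a)=\sum_jw_j(a)$. Its mean is $\Pr[(A,C)\text{ good}\mid A=a]$. Its variance is at most $1/(2\ell)$, because $w_j(a)\le1/(2\ell)$. The views with $\mathbb Es(a)<3/4$ have total mass at most $8/\ell$. For every other view, Chebyshev's inequality gives $\Pr[s(a)<1/2]\le8/\ell$. The set $B=\{a:s(a)<1/2\}$ thus has $\mathbb E\mu(B)\le16/\ell$. Fix an outcome with
$$\Big\|\sum_jX_j\Big\|\le2e,\qquad\mu(B)\le32/\ell.$$

**Step 3: A larger codebook for the remaining views.** Skip this step if $B$ is empty. By hypothesis, some distribution $r$ satisfies $W(c\mid a)\le Kr(c)$ for all $a,c$. Draw an i.i.d. sequence $(c'_j,u_j)$ from $r\otimes\mathrm{Unif}[0,1]$. Let $J(a)$ be the first $j$ with $u_jKr(c'_j)\le W(c'_j\mid a)$, and let $T(a)=c'_{J(a)}$. This is rejection sampling, so $T(a)\sim W(\cdot\mid a)$ and $\mathbb EJ(a)=K$ for every $a$.

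For a fixed map $T$, let
$$S(T)=\sum_{a\in B}\mu(a)(v(a)-h_{T(a)})^{\otimes2},$$
and let $H_B(T)$ be the entropy of $T(A)$ given $A\in B$. Then $\mathbb ES(T)\preceq\mathbb E\Sigma_C\preceq\mathrm{Id}$. Given the sequence, $T(A)$ is a function of $J(A)$. Since conditioning reduces entropy, $\mathbb EH_B(T)\le\log(eK)$.

By Carathéodory's theorem, both means are reproduced by a distribution $\alpha$ on at most $d^2+2\le5K^2$ maps $T_i$. Let a view in $B$ draw $i\sim\alpha$ and emit $(i,T_i(a))$. The distribution $\rho$ of this symbol given $A\in B$ has entropy at most $\log(5eK^3)\le4\ell$.

**Step 4: Rounding.** Define a random symbol $D(a)$ and a reconstruction $\hat v$ as follows.

- If $a\notin B$, let $D(a)=j$ with probability $w_j(a)/s(a)\le2w_j(a)$, and put $\hat v(j)=h_{c_j}$.
- If $a\in B$, let $D(a)$ be the symbol from Step 3, and put $\hat v(i,c)=h_c$.

Draw these symbols independently for different views, and let $Y_a=\mu(a)(v(a)-\hat v(D(a)))^{\otimes2}$. Steps 2 and 3 give
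$$\sum_a\mathbb EY_a\preceq(4e+1)\mathrm{Id}\preceq12\,\mathrm{Id}.$$
Call $a$ *exceptional* if $\operatorname{tr}Y_a>1/\ell$. We have three bounds in expectation.

1. By Markov's inequality, the number of exceptional views has mean at most $12d\ell\le24K\ell$.
2. By (5), $\|\sum_aY_a\mathbf 1[a\text{ not exceptional}]\|$ has mean at most $12(e-1)+1\le22$.
3. The quantity $\sum_{a\in B}\mu(a)\log(1/\rho(D(a)))$ has mean $\mu(B)H(\rho)\le128$.

Fix an outcome in which these quantities are at most $72K\ell$, $66$ and $384$. Let $M$ give each exceptional view its own new symbol, reconstructed without error, and set $M(a)=D(a)$ otherwise. Conditional means minimize the error matrix, so (7) holds.

To bound the entropy, give weight $1/(2(n+72K\ell))$ to each new symbol and to each of $1,\dots,n$. Give weights $\rho/2$ to the symbols from Step 3. These weights sum to at most one, and entropy is at most cross-entropy. Therefore
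$$H(M(A))\le\log2+\log(n+72K\ell)+384=\log K+2\log\ell+O(1).\qquad∎$$

### B.2 Proof of Theorem 3.1

By Lemma A.2, assume that $C$ is finite-valued, with distribution $q$. Let
$$\iota(a)=\sum_cW(c\mid a)\Big(\log\frac{W(c\mid a)}{q(c)}\Big)_+,\qquad k(a)=\lfloor(1+\eta)\iota(a)\rfloor+1.$$
Since $x\log(1/x)\le1/e$, we have $\mathbb E\iota(A)\le I+1/e$. Thus $\bar k:=\mathbb Ek(A)\le(1+\eta)I+2$.

By Markov's inequality, the set $\{c:W(c\mid a)\le e^{k(a)}q(c)\}$ has probability at least $\eta/(1+\eta)\ge\eta/2$ under $W(\cdot\mid a)$. Let $W'(\cdot\mid a)$ be $W(\cdot\mid a)$ conditioned on this set. Then
$$W'(c\mid a)\le\frac2\eta W(c\mid a),\qquad W'(c\mid a)\le\frac2\eta e^{k(a)}q(c).$$

For each value $k$, apply Lemma B.1 to $\mu=p(\cdot\mid k(A)=k)$ and $W'$, with $K=2e^k/\eta$. Call the resulting function $M_k$, and let $M(a)=(k(a),M_{k(a)}(a))$. Using the original decoder for $W'$ in every class gives
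$$\operatorname{mmse}_M(g)\le68\sum_{a,c}p(a)W'(c\mid a)\big(g(a)-\mathbb E[g(A)\mid C=c]\big)^2\le\frac{136}\eta\operatorname{mmse}_C(g).$$
By the chain rule and Jensen's inequality,
$$H(M(A))\le\log(e\bar k)+\bar k+\log\frac2\eta+2\log\Big(\bar k+\log\frac4\eta\Big)+O(1),$$
which gives the claimed bound. ∎

## C Proof of Theorem 4.1

**Upper bound.** Use the minimizing channel in Theorem 2.1(b). Summing (3) over the indicators of the classes gives $\Pr[y(A)\ne y(\hat A)]\le t\operatorname{dis}(y)$. The rate of $\hat A$ is at most $N(t)$.

**Lower bound.** Let $C$ be feasible for $R_{01}(t)$, and draw $\hat A\sim p(\cdot\mid C)$ independently of $A$ given $C$. For every labeling,
$$\Pr[y(A)\ne y(\hat A)]\le2\operatorname{err}_C(y)\le2t\operatorname{dis}(y).\tag{8}$$

Fix an embedding $F$. Write $D_{ab}=\|F(a)-F(b)\|$, and define $\rho_a\ge0$ by
$$\rho_a^2=-\log\sum_bp(b)e^{-D_{ab}^2},$$
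so that $\mathbb E\rho_A^2=\Psi(F)$. By (4),
$$\rho_a=\min_\pi\Big(\|F(a)-\mathbb E_\pi F\|^2+\operatorname{Var}_\pi(F)+\mathrm{KL}(\pi\|p)\Big)^{1/2}.$$
This is a minimum of 1-Lipschitz functions of $F(a)$, so $|\rho_a-\rho_b|\le D_{ab}$.

We now convert $F$ into a mixture of binary labelings, working at scale $\rho_a$ near the view $a$. Let $\gamma$ be a standard Gaussian vector and let $u_a=\langle\gamma,F(a)\rangle$. Associate to $a$ the planar square
$$S_a=[u_a-\rho_a/2,\ u_a+\rho_a/2]\times[0,\rho_a],$$
and set $d(a,b)=2\,\mathbb E_\gamma\operatorname{area}(S_a\triangle S_b)$. Integrating (8) over the labelings $a\mapsto\mathbf 1[x\in S_a]$, for $x\in\mathbb R^2$, and averaging over $\gamma$ gives
$$\mathbb E\,d(A,\hat A)\le2t\,\mathbb E_{p_+}d(A_1,A_2).\tag{9}$$

We claim that
$$\min\{\rho_a^2,D_{ab}^2\}\le d(a,b)\le4(\rho_a+\rho_b)D_{ab}.\tag{10}$$
Let $\rho^+$ and $\rho^-$ be the larger and smaller of $\rho_a,\rho_b$. Let $s=|u_a-u_b|$, which is distributed as $D_{ab}|G|$ for a standard normal $G$.

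Sliding the smaller square horizontally by $s$ places it inside the larger one, and changes the area of the symmetric difference by at most $2s\rho^-$. The area is therefore at most
$$2s\rho^-+(\rho^+)^2-(\rho^-)^2\le(\rho_a+\rho_b)(s+D_{ab}).$$
Since $\mathbb Es\le D_{ab}$, the upper bound in (10) follows.

The base of the larger square has a part of length at least $\min\{\rho^+,s\}$ outside the base of the smaller one. The area is therefore at least $\rho^+\min\{\rho^+,s\}$. Since $\mathbb E\min\{1,|G|\}>1/2$, we obtain $d(a,b)\ge\rho^+\min\{\rho^+,D_{ab}\}$. This implies the lower bound in (10).

That lower bound gives
$$\sum_bp(b)e^{-d(a,b)}\le e^{-\rho_a^2}+\sum_bp(b)e^{-D_{ab}^2}=2e^{-\rho_a^2}.$$
Apply (4) to the distribution of $\hat A$ given $A=a$, and average over $a$. Since $\hat A\sim p$,
$$\Psi(F)-\log2\le I(A;\hat A)+\mathbb E\,d(A,\hat A).$$
By (9), (10) and Cauchy–Schwarz,
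$$\mathbb E\,d(A,\hat A)\le16t\sqrt{\Psi(F)\Delta(F)}\le\frac{\eta}{1+\eta}\Psi(F)+\frac{64t^2(1+\eta)}{\eta}\Delta(F).$$
Using $I(A;\hat A)\le I(A;C)$ and $(1+\eta)^2\le4$, we conclude that
$$\Psi(F)-\frac{256t^2}{\eta}\Delta(F)\le(1+\eta)\big(I(A;C)+\log2\big).$$
Take the supremum over $F$ and the infimum over $C$. ∎

## D Proof of Theorem 5.1

Throughout, $U$, $Y$ and $Z$ are conditionally independent given $A$.

**Lower bound.** Let $C$ be feasible and let $U$ be any task. Put $x=\max\{1,I(U;A\mid Z)/\varepsilon\}$. Let $Y$ equal $U$ with probability $1/x$, and an erasure symbol otherwise. Then $I(Y;A\mid Z)\le\varepsilon$, so $I(U;A\mid C)=x\,I(Y;A\mid C)\le x\delta$. Hence
$$I(A;C)\ge I(U;C)=I(U;A)-I(U;A\mid C)\ge I(U;A)-x\delta.$$

**Upper bound.** Put $s=(1+1/\eta)\delta/\varepsilon$, and let $U$ maximize
$$I(U;A)-s\,I(U;A\mid Z).$$
Both $I(U;A)$ and $I(U;A\mid Z)=I(U;A)-I(U;Z)$ are means of continuous functions of the posterior $p(\cdot\mid U)$. As in Lemma A.2, their joint range is compact and a finite-valued maximizer exists.

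For any task $Y$, the pair $(U,Y)$ is a competitor. The chain rule gives
$$I(Y;A\mid U)\le s\,I(Y;A\mid Z,U)\le s\,I(Y;A\mid Z),$$
where the last step uses $I(Y;A\mid Z,U)=H(Y\mid Z,U)-H(Y\mid A)$. Thus $I(Y;A\mid U)\le\eta\delta$ whenever $I(Y;A\mid Z)\le\eta^2\varepsilon/2$. There are two cases.

Suppose first that $I(U;A\mid Z)>\varepsilon$, and take $C=U$. Comparison with a constant variable gives $I(U;A\mid Z)\le I(U;A)/s$. Therefore
$$L(\varepsilon,\delta)\ge I(U;A)-\frac\delta\varepsilon I(U;A\mid Z)\ge\frac{I(U;A)}{1+\eta}.$$

Otherwise, let $C$ erase $U$ with probability $\alpha=\min\{1,\delta/I(U;A)\}$, taking $\alpha=1$ if $I(U;A)=0$. Its rate is $(I(U;A)-\delta)_+\le L(\varepsilon,\delta)$. Since $I(Y;A)\le I(U;A)+I(Y;A\mid U)$,
$$I(Y;A\mid C)=(1-\alpha)I(Y;A\mid U)+\alpha I(Y;A)\le I(Y;A\mid U)+\alpha I(U;A)\le(1+\eta)\delta.$$

**The limit.** Taking $U=M_0$ gives $L(\varepsilon,\delta)\ge(H(M_0)-\delta)_+$. Conversely, any $U$ that contributes a positive value has $I(U;A\mid Z)\le\varepsilon H(A)/\delta$. If $I(U;A\mid Z)=0$, then $p(u\mid a)$ depends only on $M_0$, and so $I(U;A)\le H(M_0)$. Compactness of the joint range now gives $L(\varepsilon,\delta)\to(H(M_0)-\delta)_+$. The limit of $R_{\log}$ follows from the lower bound, together with the upper bound applied at $\delta/(1+\eta)$, by letting $\varepsilon\to0$ and then $\eta\to0$. ∎
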